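# Log-concave densities that depend on a few known norms: a dimension-free rate for two, the curse of dimensionality for three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A log-concave density on $\mathbb R^p$ that is a function of one known norm can be estimated with squared Hellinger risk $O(n^{-4/5})$, uniformly in $p$. We determine how many norms a dimension-free guarantee can accommodate. For any two known norms the minimax risk is at most $Cn^{-2/3}\log^4n$, and for a pair of Mahalanobis norms it is at least $cn^{-2/3}$. In contrast, for every $p\ge2$ and $n$ we construct three norms, arbitrarily close to one another, for which the minimax risk is at least $cn^{-2/(p+1)}$. This matches the known lower bound for the class of all log-concave densities. The constants $c,C$ are universal. Log-concavity is imposed on the density, and the function through which it depends on the norms is otherwise arbitrary.

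## 1 Introduction

The working notes [Notes] study log-concave densities $g(\|x\|_\Sigma)$ on $\mathbb R^p$. For fixed $\Sigma$ the radius is a sufficient statistic with a univariate log-concave law, and the notes develop envelope and entropy bounds with a view to a rate of convergence. Xu and Samworth [2021] obtained that rate: for any one known norm, maximum likelihood has squared Hellinger risk $O(n^{-4/5})$, with a constant free of $p$. Over all log-concave densities in dimension $p\ge2$, the minimax risk lies between $cn^{-2/(p+1)}$ and $C_pn^{-2/(p+1)}\log n$ [Kim and Samworth, 2016, Kur et al., 2019].

With one known norm, the shape of the contours is specified in advance. With several, say $\ell_1$ and $\ell_2$, the shape is unknown and may change from level to level. We show that exactly two arbitrary norms can be allowed before the dimension re-enters. For every $p\ge2$:

1. For each $n$, there are three norms for which the minimax risk is at least $cn^{-2/(p+1)}$. There is also a single triple for which it is at least $c_pn^{-2/(p+1)}/\log^2n$ for all $n\ge2$ (Theorem 4).
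2. For any two norms, the minimax risk is at most $Cn^{-2/3}\log^4n$ (Theorem 14). The exponent $2/3$ cannot be improved (Proposition 5).

Two norms see the direction of $x$ only through their ratio, which is a real number. A segment joining two directions passes through every intermediate ratio, so planar sections determine the density. An isoperimetric inequality then supplies sections that are well conditioned uniformly in $p$. Three norms give two ratios, and the plane has enough room to keep exponentially many cones of directions apart.

### 1.1 Notation

Throughout, $p\ge2$. We write $\|x\|$ for the Euclidean norm, $|A|$ for Lebesgue measure and $v_p$ for the volume of the unit ball. A *body* is a compact convex set $K=-K$ with non-empty interior, and $\|\cdot\|_K$ is its norm. Constants, including those implied by $\lesssim$ and $\asymp$, are universal unless stated otherwise.

Let $d_H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. The minimax risk over a class $\mathcal F$, from $n$ independent observations, is
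$$R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\,d_H^2(\hat f,f).$$

### 1.2 Densities of Several Norms

Given norms $N_1,\dots,N_k$ on $\mathbb R^p$, let $\mathcal F(N_1,\dots,N_k)$ be the class of upper semi-continuous log-concave densities that can be written as
$$f(x)=g\big(N_1(x),\dots,N_k(x)\big)$$
for some generator $g$. The norms are known and the generator is not.

### 1.3 Characterizations

For one norm, log-concavity of $f$ amounts to $g$ being log-concave and non-increasing [Notes, Lemma 2]. This fails for two. If
$$N_1(x)=\|x\|,\qquad N_2(x)=(\|x\|^2+x_1^2)^{1/2},\tag{1}$$
then the Gaussian density proportional to $\exp(N_2^2-3N_1^2)$ has a generator that is increasing and log-convex in its second argument. The sufficient statistic need not even have a density on $\mathbb R^2$, as the pair $\|x\|$, $\max(\|x\|,2|x_1|)$ shows. So the radial reduction of the notes is unavailable in general.

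We describe the direction of an observation by the following construction.

**Lemma 1.** *(Ball [1988]) If $f$ is an even log-concave density on $\mathbb R^p$, there is a body $K_f$ such that*
$$\|x\|_{K_f}^{-p}=p\int_0^\infty s^{p-1}f(sx)\,ds\qquad(x\neq0).$$

By polar coordinates, $|K_f\cap A|=\int_Af$ for every Borel cone $A$. In particular $|K_f|=1$.

## 2 Lower Bounds

All our lower bounds use the following form of Assouad's lemma.

**Lemma 2.** *Let $P,A_1,\dots,A_m$ be disjoint Borel sets with $0<|P|<\infty$, $\sum_i|A_i|\le|P|$ and $\max_i|A_i|\le|P|/n$. If $\mathcal F$ contains the uniform density $f_S$ on $P\cup\bigcup_{i\in S}A_i$ for every $S\subset\{1,\dots,m\}$, then*
$$R_n(\mathcal F)\ge\frac{1}{8e|P|}\sum_{i=1}^m|A_i|.$$

*Proof.* Let $i\notin S$ and $S'=S\cup\{i\}$. On $A_i$ we have $f_S=0$ and $f_{S'}\ge1/(2|P|)$. Hence, for any $\hat f$,
$$\int_{A_i}\big(\hat f^{1/2}-f_S^{1/2}\big)^2+\int_{A_i}\big(\hat f^{1/2}-f_{S'}^{1/2}\big)^2\ge\frac{|A_i|}{4|P|}.$$
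Also $f_{S'}^{\otimes n}\ge(1+1/n)^{-n}f_S^{\otimes n}\ge e^{-1}f_S^{\otimes n}$. The expected losses on $A_i$ under $f_S$ and under $f_{S'}$ therefore add up to at least $|A_i|/(4e|P|)$. Average over $S$ and sum over $i$. $\square$

### 2.1 Three Norms

The next lemma shows that three norms can generate a cube of norms of arbitrarily high dimension. The device of labelling regions by distinct real numbers is familiar from the superposition theorem of Kolmogorov [1957]. Here it has to preserve convexity.

**Lemma 3.** *Let $B$ be a norm, and let $(\ell_i)_{i\in I}$ be a finite or countable family of seminorms such that $\ell_i\le2B$ and the cones $\{\ell_i>B\}$ are pairwise disjoint. Put*
$$P=\{B\le1\}\cap\bigcap_{i\in I}\{\ell_i\le1\},\qquad A_i=\{B\le1<\ell_i\}.$$
*For every $\eta\in(0,1]$ there are norms $N_1=B$ and $N_2,N_3$, with $B\le N_2,N_3\le(1+\eta)B$, such that $\mathcal F(N_1,N_2,N_3)$ contains the uniform density on $P\cup\bigcup_{i\in S}A_i$ for every $S\subset I$.*

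*Proof.* For $w\in[0,1]^I$, disjointness of the cones gives
$$N_w:=B+\sum_iw_i(\ell_i-B)_+=\max\Big\{B,\ \sup_i\big((1-w_i)B+w_i\ell_i\big)\Big\},$$
so $N_w$ is a norm. Choose distinct numbers $a_i\in(0,1]$. Let $N_2$ be the norm with weights $w_i=\eta$, and $N_3$ the norm with weights $w_i=\eta a_i$.

If $N_2(x)=N_1(x)$, then $x$ lies in none of the cones, and $N_w(x)=N_1(x)$ for every $w$. Otherwise $x$ lies in exactly one cone. Its index $i$ is determined by
$$\frac{N_3(x)-N_1(x)}{N_2(x)-N_1(x)}=a_i,$$
and then $N_w(x)=N_1(x)+w_i\big(N_2(x)-N_1(x)\big)/\eta$. Thus every $N_w$ is a function of $(N_1,N_2,N_3)$. For $w_i=\mathbb 1_{\{i\notin S\}}$, the unit ball of $N_w$ is $P\cup\bigcup_{i\in S}A_i$. $\square$

**Theorem 4.** *Let $p\ge2$ and $\eta\in(0,1]$.*

1. *For every $n\ge1$ there are norms with $N_1\le N_2,N_3\le(1+\eta)N_1$ such that*
$$R_n\big(\mathcal F(N_1,N_2,N_3)\big)\ge c\,n^{-2/(p+1)},$$
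*where $c>0$ is universal.*
2. *There are norms with $N_1=\|\cdot\|$ and $N_1\le N_2,N_3\le(1+\eta)N_1$ such that, for all $n\ge2$,*
$$R_n\big(\mathcal F(N_1,N_2,N_3)\big)\ge c_p\,\frac{n^{-2/(p+1)}}{\log^2n},$$
*where $c_p>0$ depends only on $p$.*

**Remark:** Both bounds are sharp up to logarithms and factors depending on $p$, by the upper bound for all log-concave densities. Taking $n=2^p$ in the first claim gives a triple whose risk is at least $c/4$ for every sample size up to $2^p$. The theorem makes no claim about the smaller class in which the generator itself must be log-concave and non-increasing.

**Remark:** Kur et al. [2019] proved the first bound for unrestricted convex sets. Random halfspaces, which we use below, go back in this role to Nazarov [2003]. The caps they cut off overlap, and we obtain the disjointness required by Lemma 3 by taking $B$ to be the average of the two largest constraints.

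*Proof.* For the first claim, put $\delta=n^{-2/(p+1)}/400$. Let $\theta_1,\theta_2,\dots$ be independent and uniform on $\mathbb S^{p-1}$, and set
$$\ell_0(x)=\|x\|,\qquad\ell_i(x)=\frac{|\theta_i^\top x|}{\sqrt{1-\delta}}\quad(i\ge1).$$
Fix a unit vector $\omega$. The variable $Y=1-(\theta_1^\top\omega)^2$ has the $\mathrm{Beta}(\frac{p-1}2,\frac12)$ law, and $\ell_1(\omega)>1$ exactly when $Y<\delta$. The density of $Y^{(p-1)/2}$ at $y\in(0,1)$ is proportional to $(1-y^{2/(p-1)})^{-1/2}$, which is increasing. It follows that
$$\sigma:=\mathbb P(Y<\delta)\le\delta^{(p-1)/2}.$$
It also follows that, given $Y<\delta$, the variable $W=(Y/\delta)^{(p-1)/2}$ has density between $2^{-1/2}$ and $2^{1/2}$ on $(0,1)$. On this event,
$$\xi:=p\log\ell_1(\omega)=\frac p2\log\Big(1+\frac{\delta(1-W^{2/(p-1)})}{1-\delta}\Big)\le4\delta\log\frac1W.$$
If $W\le1/2$, then $1-W^{2/(p-1)}\ge1-2^{-2/p}\ge1/p$, and so $\xi\ge\delta/4$. Integrating the upper bound, and considering $W\in[1/4,1/2]$, we obtain
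$$\mathbb E\xi_+\le6\delta\sigma,\qquad\mathbb P\big(\delta/4\le\xi\le\log2\big)\ge\frac{\sigma}{4\sqrt2}.\tag{2}$$

Let $m=\lfloor1/\sigma\rfloor$ and
$$B=\max_{0\le i<j\le m}\frac{\ell_i+\ell_j}2.$$
This is a norm with $\ell_i\le2B$. Moreover $\ell_i>B$ only where $\ell_i$ is the unique largest of $\ell_0,\dots,\ell_m$. So Lemma 3 applies, with $P=\{\max_{0\le i\le m}\ell_i\le1\}$ contained in the unit ball.

For $1\le i\le m$, let $E_i$ be the set of unit vectors at which $\delta/4\le p\log\ell_i\le\log2$ and $\ell_j\le1$ for all other $j\le m$. These sets are disjoint. By (2), the expected normalised surface measure of their union is at least
$$\frac{m\sigma(1-\sigma)^{m-1}}{4\sqrt2}\ge\frac1{8\sqrt2\,e}\ge\frac1{31}.$$
Fix $\theta_1,\dots,\theta_m$ for which the union has measure at least $1/31$.

In a direction belonging to $E_i$ we have $B=(1+\ell_i)/2$ and $\ell_i^p\le2$. In that direction $P$ extends to radius $1/\ell_i$, and $A_i$ occupies the radii in $(1/\ell_i,1/B]$. Since $\log(\ell_i/B)\ge(1-1/\ell_i)/2\ge(\log\ell_i)/4$,
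$$B^{-p}-\ell_i^{-p}\ge\ell_i^{-p}\,p\log(\ell_i/B)\ge\delta/32.$$
Polar coordinates now give
$$|P|\ge\frac{v_p}{62},\qquad\sum_{i=1}^m|A_i|\ge\frac{\delta v_p}{992}\ge\frac{\delta|P|}{992}.$$

In the other direction, $\ell_0+\ell_i\le2B$ implies $A_i\subset\{x:\|x\|\le1<\ell_i(x)\}$. By rotation invariance and (2),
$$|A_i|\le v_p\,\mathbb E(1-e^{-\xi})_+\le6\delta\sigma v_p\le372\,\delta\sigma|P|.$$
We have $\delta\sigma\le\delta^{(p+1)/2}\le1/(400n)$ and $m\delta\sigma\le1/400$. Hence Lemma 2 applies to $A_1,\dots,A_m$, and the first claim follows.

For the second claim, let constants depend on $p$. The bands
$$\Big\{\omega\in\mathbb S^{p-1}:\tfrac1{j+2}<\omega_1<\tfrac1{j+1}\Big\},\qquad j\ge1,$$
and their negatives are pairwise disjoint. For $j\ge j_0(p)$, the $j$th band contains $\gtrsim j^{-2}2^{j(p-1)}$ disjoint spherical caps of angular radius $2^{-j}$. To such a cap with centre $\theta$, attach the seminorm $|\theta^\top x|/\cos(2^{-j})$. Apply Lemma 3 to all these seminorms, with $B=\|\cdot\|$.

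The set $P$ lies between the balls of radii $1/2$ and $1$. Each $A_i$ from band $j$ is a pair of solid caps of the unit ball, of volume $\asymp2^{-j(p+1)}$. If $j_0$ is large, the sets from any one band have total volume at most $|P|$, because they lie in a thin shell. Given $n$, take the least $j\ge j_0$ for which each of them has volume at most $|P|/n$. Then $2^{-j}\asymp n^{-1/(p+1)}$, and Lemma 2 gives
$$R_n\gtrsim j^{-2}2^{-2j}\gtrsim n^{-2/(p+1)}/\log^2n.\qquad\square$$

### 2.2 Two Norms

The usual planar construction transfers to bodies of revolution with no loss in $p$.

**Proposition 5.** *For the two Mahalanobis norms in (1), $R_n(\mathcal F(N_1,N_2))\ge cn^{-2/3}$ for all $p\ge2$ and $n\ge1$.*

*Proof.* Write $x=(x_1,x')$. The two norms determine $|x_1|$ and $\|x'\|$. If $h:[0,1]\to[1,2]$ is continuous, concave and non-increasing, then
$$\{x:|x_1|\le1,\ \|x'\|^{p-1}\le h(|x_1|)\}$$
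is a body of volume $2v_{p-1}\int_0^1h$. Divide $[0,1]$ into $m=\lceil n^{1/3}\rceil$ equal intervals, and on each let $h$ be either $2-u^2$ or its chord. The area between the two choices is $1/(6m^3)$. Lemma 2 therefore applies, with $\sum_i|A_i|/|P|\ge1/(12m^2)$. $\square$

## 3 Envelope Bounds

From now on $N_1,N_2$ are arbitrary norms, $\mathcal F=\mathcal F(N_1,N_2)$, and
$$r(x)=N_2(x)/N_1(x)\qquad(x\ne0).$$
For a body $K$, let $\nu_K$ be the law of $r(X)$ when $X$ is uniform on $K$. Our aim is to find segments that traverse a prescribed range of $r$ while staying within depth $O(1/p)$ of the boundary of $K$.

Let $a\neq b$ be interior points of $K$, and suppose that the chord through them is $\{a+u(b-a):-u_-\le u\le1+u_+\}$. Their cross-ratio distance is
$$d_K(a,b)=\frac{1+u_-+u_+}{u_-u_+}.$$

**Lemma 6.** *(Lovász [1999]; see also Lovász and Vempala [2007]) Let $\pi$ be the uniform law on $K$, and let $S_1,S_2$ be disjoint Borel subsets of its interior. If $d_K(a,b)\ge t$ for all $a\in S_1$ and $b\in S_2$, then*
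$$\pi\big(K\setminus(S_1\cup S_2)\big)\ge t\,\pi(S_1)\pi(S_2).$$

**Lemma 7.** *For every $M\ge1$ there are $\tau,\kappa\in(0,1)$, depending only on $M$, with the following property. Let $K$ be a body and let $q\le q'$ be values of $r$. Put $\alpha=\nu_K((-\infty,q])$ and $\beta=\nu_K([q',\infty))$, and suppose that*
$$\min(\alpha,\beta)>0,\qquad\nu_K((q,q'))\le M\min(\alpha,\beta).$$
*Then there is an affine map $z:\mathbb R\to\mathbb R^p$ such that $r(z([0,1]))=[q,q']$ and*
$$\|z(u)\|_K\le1\ \text{ for }u\in[-\tau,1+\tau],\qquad\|z(u)\|_K^p\ge\kappa\ \text{ for }u\in[0,1].\tag{3}$$

*Proof.* If $q=q'$, take $z$ constant with $r(z)=q$ and $\|z\|_K=1$. Suppose $q<q'$. It is enough to find $z$ satisfying (3) with $r(z(0))\le q$ and $r(z(1))\ge q'$. Indeed, the continuous function $r\circ z$ then maps some subinterval of $[0,1]$ onto $[q,q']$, and rescaling that subinterval to $[0,1]$ preserves (3).

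Put $\tau^{-1}=2(M+1)(M+2)$ and $p_0=2(1+\tau^{-1})$.

First let $p<p_0$. By John's theorem there is an ellipsoid $E$ with $\|\cdot\|_K\le\|\cdot\|_E\le\sqrt p\,\|\cdot\|_K$. Choose $a,b$ with $r(a)=q$, $r(b)=q'$ and $\|a\|_E=\|b\|_E=1/3$. Since $r$ is even, we may take their $E$-inner product to be non-negative. Then $z(u)=a+u(b-a)$ has $\|z\|_E\le1$ on $[-1,2]$ and $\|z\|_E^2\ge1/18$ on $[0,1]$. Thus (3) holds with $\kappa=(18p_0)^{-p_0/2}$.

Now let $p\ge p_0$. By symmetry assume $\alpha\le\beta$, so that $\beta\ge1/(M+2)$. The sets
$$S_1=\{r\le q,\ \tfrac12\le\|x\|_K^p<1\},\qquad S_2=\{r\ge q',\ 0<\|x\|_K<1\}$$
have $\pi$-measures $\alpha/2$ and $\beta$. The rest of $K$ has measure at most $(M+\frac12)\alpha<\tau^{-1}\alpha\beta/2$. By Lemma 6, there are $a\in S_1$ and $b\in S_2$ with $d_K(a,b)<1/\tau$. As $d_K(a,b)\ge\max(1/u_-,1/u_+)$, the point $z(u)=a+u(b-a)$ lies in $K$ for $u\in[-\tau,1+\tau]$.

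The function $1-\|z(u)\|_K$ is concave, is non-negative at $-\tau$, and is at most $1-2^{-1/p}\le1/p$ at $0$. On $[0,1]$ it is therefore at most $(1+\tau^{-1})/p=p_0/(2p)\le1/2$. Hence $\|z(u)\|_K^p\ge e^{-p_0}$ there. $\square$

These segments depend on the body, which is unknown in our application. We now show that one family of segments serves all bodies with roughly the same law of $r$.

Let $\mathcal K$ be the set of bodies of volume one whose norm is a function of $(N_1,N_2)$. If $f\in\mathcal F$, then $K_f\in\mathcal K$, and $r(X)$ has law $\nu_{K_f}$ when $X\sim f$. For laws on $\mathbb R$, define
$$d(\nu,\nu')=\sup_{I\text{ an interval}}\big|\sqrt{\nu(I)}-\sqrt{\nu'(I)}\big|,$$
a discrepancy also used by Compton and Li [2026]. Fix $K\in\mathcal K$ and an integer $J\ge1$, and let
$$\mathcal K(K,J)=\{K'\in\mathcal K:d(\nu_K,\nu_{K'})\le2^{-J/2-4}\}.$$

For $j\in\mathbb Z$, let $q_j$ be the smallest $\alpha_j$-quantile of $\nu_K$, where $\alpha_j=2^j/(1+2^j)$, and put $I_j=[q_j,q_{j+1}]$. The law $\nu_K$ may have atoms, so $I_j$ may be a single point. Since $2^{-|j|}/6\le\alpha_{j+1}-\alpha_j\le2^{-|j|}$,
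$$\nu_K(I_j)\ge2^{-|j|}/6,\qquad\nu_K((q_{j-1},q_{j+2}))\le5\cdot2^{-|j|}.\tag{4}$$
Consequently, for $K'\in\mathcal K(K,J)$ and $|j|\le J+3$,
$$\tfrac14\nu_K(I_j)\le\nu_{K'}(I_j)\le4\nu_K(I_j),\qquad\nu_{K'}((q_{j-1},q_{j+2}))\le11\cdot2^{-|j|}.\tag{5}$$

The next result turns these bounds on averages into a pointwise envelope.

**Proposition 8.** *There is a universal constant $C_1$ such that, for all $K',K''\in\mathcal K(K,J)$ and $|j|\le J+1$,*
$$\|x\|_{K''}^p\le C_1\|x\|_{K'}^p\qquad\text{whenever }r(x)\in I_j.$$

*Proof.* By homogeneity, $(\|x\|_{K'}/\|x\|_{K''})^p=\psi(r(x))$ for some function $\psi$. By polar coordinates, $\psi$ is the density of $\nu_{K''}$ with respect to $\nu_{K'}$. It follows from (5) that there are $t_-\in I_{j-1}$ and $t_+\in I_{j+1}$ with $\psi(t_\pm)\ge1/16$.

Apply Lemma 7 to $K'$ and $[q_{j-1},q_{j+2}]$. The two tails contain $I_{j-2}$ and $I_{j+2}$, so (4) and (5) allow a universal $M$. Choose $u_1,u_2\in[0,1]$ with $r(z(u_1))=t_-$ and $r(z(u_2))=t_+$. Then $\|z(u)\|_{K''}^p\le16$ at $u_1$ and $u_2$, and hence, by convexity, at every $u$ between them.

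Every $t\in I_j$ equals $r(z(u))$ for such a $u$, by the intermediate value theorem. Therefore $\psi(t)\ge\kappa/16$. $\square$

**Corollary 9.** *There are universal constants $\tau,\kappa>0$ and affine maps $z_j$, $|j|\le J$, depending only on $K$, $J$ and the two norms, such that $r(z_j([0,1]))=I_j$ and, for every $K'\in\mathcal K(K,J)$,*
$$\|z_j(u)\|_{K'}\le1\ \text{ for }u\in[-\tau,1+\tau],\qquad\|z_j(u)\|_{K'}^p\ge\kappa\ \text{ for }u\in[0,1].$$

*Proof.* Let $K_*$ be the intersection of all members of $\mathcal K(K,J)$. Then $K_*\subset K$, and its Minkowski functional is the supremum of their norms. Proposition 8 gives
$$\|x\|_{K'}^p\le\|x\|_{K_*}^p\le C_1\|x\|_{K'}^p\tag{6}$$
for every $K'\in\mathcal K(K,J)$. The first inequality holds everywhere, and the second when $r(x)\in I_j$ with $|j|\le J+1$.

Taking $K'=K$ and using (4), we find for these $j$ that
$$|K_*\cap\{r\in I_j\}|\ge\frac{2^{-|j|}}{6C_1},\qquad|K_*\cap\{q_j<r<q_{j+1}\}|\le5\cdot2^{-|j|}.$$
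In particular $K_*$ is a body. For $|j|\le J$, Lemma 7 applies to $K_*$ and $I_j$ with $M=60C_1$. Combine (3) with (6). $\square$

## 4 Piecewise Linear Approximation

We have no control over how the observed directions are distributed along the segments $z_j$. We therefore need a planar approximation that is accurate on each ray separately.

**Proposition 10.** *Let $\gamma,\epsilon\in(0,1/2)$, and let $F$ be an upper semi-continuous log-concave function on $\mathbb R^2$ with $0<\int F<\infty$. There is a function $\bar F$ whose logarithm is a minimum of at most $C_\gamma\epsilon^{-1}\log^2(1/\epsilon)$ affine functions, and which satisfies*
$$\int_\Gamma|w|\big(\sqrt{\bar F}-\sqrt F\big)^2\le C_\gamma\,\epsilon^2\log^2(1/\epsilon)\int_\Gamma|w|F$$
*for every affine function $w$ and every line $\Gamma$ that has at least a fraction $\gamma$ of the mass of $F$ on each side.*

**Remark:** The selection of tangent planes below is an anisotropic version of the argument of Dudley [1974], written in the parametrization of Minty [1962].

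*Proof.* Constants in this proof may depend on $\gamma$, and we may assume that $\epsilon$ is sufficiently small. The statement is invariant under affine changes of variable and under multiplying $F$ by a constant. So let $F=e^{-U}$ be a density with mean zero and identity covariance. By Kim and Samworth [2016, Theorem 2], there are universal $a,b>0$ such that $U(y)\ge a\|y\|-b$.

Put $L=4\log(1/\epsilon)$ and
$$U_0(y)=\min_{y'}\big\{U(y')+\epsilon^{-2}\|y-y'\|\big\},\qquad\Omega=\{U_0\le L\}.$$
The function $U_0$ is convex and $\epsilon^{-2}$-Lipschitz, and $a\|y\|-b\le U_0(y)\le U(y)$. In particular $\|y\|\lesssim L$ on $\Omega$.

*Step 1: tangent planes.* Choose a subgradient $g=g(y)$ of $U_0$ at each $y\in\Omega$. Write $g'=g(y')$ and
$$\Delta(y,y')=U_0(y)-U_0(y')-g'^\top(y-y')\ge0.$$
Divide $\Omega$ into $O(L)$ groups. The first is $\{\|g\|_\infty<1\}$. The others are the sets $\{\lambda\le\|g\|_\infty<2\lambda\}$ for dyadic $\lambda\in[1,\epsilon^{-2}]$, each split according to the index and sign of a coordinate of $g$ of largest modulus.

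On the first group, let $\Phi(y)=L^{-1/2}y+L^{1/2}g$. Then
$$\Delta(y,y')+\Delta(y',y)=(g-g')^\top(y-y')\le\tfrac14\|\Phi(y)-\Phi(y')\|^2.$$
The range of $\Phi$ is covered by $O(L/\epsilon)$ squares of side $\sqrt\epsilon$. If $\Phi(y)$ and $\Phi(y')$ lie in the same square, then $\Delta(y,y')\le\epsilon$.

Consider next a group on which $g_1=\|g\|_\infty\in[\lambda,2\lambda)$; the remaining groups are treated symmetrically. Let
$$\Phi(y)=\Big(\frac{y_2}{\sqrt L}+\sqrt L\,\frac{g_2}{g_1},\ \ \frac{U_0(y)}{\sqrt{L\lambda}}-\frac{\sqrt{L\lambda}}{g_1}\Big).$$
Expanding, and applying $st\le(s+t)^2/4$ to each product,
$$\begin{aligned}\frac{\Delta(y,y')}{g_1'}+\frac{\Delta(y',y)}{g_1}&=\Big(\frac{g_2}{g_1}-\frac{g_2'}{g_1'}\Big)(y_2-y_2')+\Big(\frac1{g_1'}-\frac1{g_1}\Big)\big(U_0(y)-U_0(y')\big)\\&\le\tfrac14\|\Phi(y)-\Phi(y')\|^2.\end{aligned}$$
The range of $\Phi$ lies in a rectangle with sides $O(\sqrt L)$ and $O(\sqrt{L/\lambda})$. Since $\epsilon\sqrt\lambda\le1$, it is covered by $O(L/\epsilon)$ squares of side $(\epsilon/\sqrt\lambda)^{1/2}$. Within one square, $\Delta(y,y')\le\epsilon\sqrt\lambda$.

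In each group, select one point $y'$ for each occupied square. Let $\bar U$ be the maximum of the tangent planes at the selected points, and put $\bar F=e^{-\bar U}$. There are $O(L^2/\epsilon)$ planes, $\bar U\le U_0$ everywhere, and
$$U_0-\bar U\le\epsilon\max(1,\|g\|)^{1/2}\le1\quad\text{on }\Omega.\tag{7}$$

*Step 2: a disc centred on $\Gamma$.* By the lower bound on $U$, there is $0\le h\lesssim1$ such that $\{U\le h\}$ has mass at least $1-\gamma/2$. This convex set lies in a ball of radius $O(1)$ about the origin. Its part on either side of $\Gamma$ has area at least $\gamma e^{-b}/2$.

The inradius of a planar convex set is at least its area divided by its perimeter. So each part contains a disc of radius $c_0\gtrsim1$. By convexity, $U\le h$ on a disc of radius $c_0$ centred at some $y^0\in\Gamma$. Parametrize $\Gamma$ by arc length as $y^t$, starting from $y^0$. Then
$$\int_{y^t\notin\Omega}(1+|t|)e^{-U_0(y^t)}dt\le e^{-L/2}\int(1+|t|)e^{(b-a\|y^t\|)/2}dt\lesssim\epsilon^2.\tag{8}$$

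*Step 3: comparison of $U$ and $U_0$.* Put $\beta=(L+b)\epsilon^2/c_0$. Let $y^t\in\Omega$, and let $y'$ attain the minimum defining $U_0(y^t)$, so that $\|y^t-y'\|\le c_0\beta$. We have
$$y^{t/(1+\beta)}=\frac1{1+\beta}\,y'+\frac\beta{1+\beta}\Big(y^0+\frac{y^t-y'}\beta\Big),$$
and the point in parentheses lies in the disc. Hence $U(y^{t/(1+\beta)})\le U_0(y^t)+\beta(h+b)$, which gives
$$\int_{\Gamma\cap\Omega}e^{-U_0}\le(1+\beta)e^{\beta(h+b)}\int_\Gamma e^{-U}.$$
Together with (8), this shows that $\int_\Gamma(e^{-U_0}-e^{-U})\lesssim L\epsilon^2$. Since $|t|\lesssim L$ on $\Omega$, a second use of (8) yields
$$\int_\Gamma(1+|t|)\big(e^{-U_0/2}-e^{-U/2}\big)^2\le\int_\Gamma(1+|t|)\big(e^{-U_0}-e^{-U}\big)\lesssim L^2\epsilon^2.\tag{9}$$

*Step 4: comparison of $U_0$ and $\bar U$.* Let $\phi(t)=U_0(y^t)$. The tangent plane at $y^t\in\Omega$ is at most $h$ on the disc. For almost every such $t$ this means that
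$$\phi(t)-t\phi'(t)+c_0\|g(y^t)\|\le h,$$
and so $\|g(y^t)\|\lesssim1+L|\phi'(t)|$. The function $e^{-\phi}$ is unimodal and bounded by $e^b$, so $\int|\phi'|e^{-\phi}\le2e^b$. By (7),
$$\int_{\Gamma\cap\Omega}(1+|t|)\big(e^{-\bar U/2}-e^{-U_0/2}\big)^2\lesssim L\epsilon^2\int(1+L|\phi'|)e^{-\phi}\lesssim L^2\epsilon^2.\tag{10}$$

At the two endpoints of $\Gamma\cap\Omega$ we have $\bar U\ge L-1$ and $|t|\lesssim L$, whereas $\bar U(y^0)\le h$. Beyond these endpoints the convex function $\bar U$ therefore grows with slope $\gtrsim1$. The same integral over $\Gamma\setminus\Omega$ is thus $O(Le^{-L})=O(\epsilon^2)$. With (9) and (10),
$$\int_\Gamma(1+|t|)\big(\sqrt{\bar F}-\sqrt F\big)^2\lesssim L^2\epsilon^2.$$
Finally, $w$ is affine and $F\ge e^{-h}$ on the disc, so
$$|w(y^t)|\lesssim(1+|t|)\int_{-c_0}^{c_0}|w(y^s)|\,ds\lesssim(1+|t|)\int_\Gamma|w|F.\qquad\square$$

## 5 Rate of Convergence

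Half of the sample will be used to choose the segments, and the other half to fit a piecewise log-linear density on the resulting sections. We rely on two known results.

**Lemma 11.** *(Boucheron et al. [2005, Theorem 5.1]; in this form, Compton and Li [2026, Corollary 4]) There is a universal $C_0$ such that the empirical measure $\hat\nu$ of $m\ge2$ independent observations from any law $\nu$ on $\mathbb R$ satisfies $d(\hat\nu,\nu)\le C_0\sqrt{(\log m)/m}$ with probability at least $1-1/m$.*

**Lemma 12.** *(Baraud et al. [2017]; see also Baraud and Birgé [2018, Section 7]) Let $\mathcal M$ be a countable set of densities whose subgraphs have VC dimension at most $V$, where $V\ge1$. The $\rho$-estimator $\hat f$ on $\mathcal M$, computed from $m\ge2$ independent observations with an arbitrary density $f$, satisfies*
$$\mathbb E\,d_H^2(\hat f,f)\lesssim\inf_{\bar f\in\mathcal M}d_H^2(\bar f,f)+\frac{V\log m}m.$$

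The results of Sections 3 and 4 provide a model whose size does not involve $p$.

**Proposition 13.** *For $K\in\mathcal K$, $J\ge1$ and $\epsilon\in(0,1/2)$, there is a countable set of densities $\mathcal M(K,J,\epsilon)$ whose subgraphs have VC dimension $O(J\epsilon^{-1}\log^3(1/\epsilon))$, such that*
$$\inf_{\bar f\in\mathcal M(K,J,\epsilon)}d_H^2(\bar f,f)\lesssim\epsilon^2\log^2(1/\epsilon)+2^{-J}$$
*for every $f\in\mathcal F$ with $K_f\in\mathcal K(K,J)$.*

*Proof.* Take $z_j$, $\tau$ and $\kappa$ from Corollary 9. Partition $\{x:q_{-J}\le r(x)\le q_{J+1}\}$ into Borel cones $G_j\subset\{r\in I_j\}$, $|j|\le J$. For $x\in G_j$, define the Borel functions
$$u(x)=\min\{u\in[0,1]:r(z_j(u))=r(x)\},\qquad s(x)=\frac{N_1(x)}{N_1(z_j(u(x)))},$$
and put $y(x)=(s(x),s(x)u(x))\in\mathbb R^2$. Both norms take the same values at $x$ as at $s(x)z_j(u(x))$. Hence
$$f(x)=f\big(s(x)z_j(u(x))\big)\qquad(x\in G_j,\ f\in\mathcal F).\tag{11}$$

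Let $\gamma=\tau/(2\tau+1/\kappa)$, and let $D\asymp\epsilon^{-1}\log^2(1/\epsilon)$ bound the number of affine functions in Proposition 10. Consider the densities that vanish outside $\bigcup_jG_j$ and equal
$$s(x)^{2-p}\exp\Big(\min_{i\le D}a_{ji}(y(x))\Big)\quad\text{on }G_j,\tag{12}$$
where the $a_{ji}$ are affine functions on $\mathbb R^2$. Let $\mathcal M(K,J,\epsilon)$ be a countable $d_H$-dense subset of these densities.

On $G_j\times(0,\infty)$, the subgraph of (12) is the preimage of an intersection of $D$ halfspaces of $\mathbb R^3$ under the fixed map
$$(x,t)\mapsto\big(y(x),\ \log t+(p-2)\log s(x)\big).$$
By Sauer's lemma, a shattered subset of $G_j\times(0,\infty)$ of size $v$ satisfies $2^v\le(v+1)^{4D}$, so $v\lesssim D\log(2D)$. Points outside these $2J+1$ regions belong either to all of the subgraphs or to none. This proves the bound on the VC dimension.

Now let $K_f\in\mathcal K(K,J)$, and fix $j$. By Lemma 1 and Corollary 9, the function
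$$\zeta(u):=p\int_0^\infty s^{p-1}f(sz_j(u))\,ds=\|z_j(u)\|_{K_f}^{-p}$$
is continuous as a map from $[-\tau,1+\tau]$ to $[1,\infty]$, and is at most $1/\kappa$ on $[0,1]$. We can therefore choose $u_1\in[-\tau,0)$ and $u_2\in(1,1+\tau]$ with $\int_{u_1}^0\zeta=\int_1^{u_2}\zeta=\tau$. Define
$$F(s,su)=s^{p-2}f(sz_j(u))\qquad(s\ge0,\ u_1\le u\le u_2),$$
and let $F=0$ elsewhere on $\mathbb R^2$. Since $sz_j(u)$ is linear in $(s,su)$ and $p\ge2$, the function $F$ is log-concave and upper semi-continuous.

The area element is $s\,ds\,du$, so the mass of $F$ has density $\zeta/p$ in the variable $u$. Every line through the origin with slope $u\in[0,1]$ thus has at least a fraction $\gamma$ of the mass on each side. Put $\Lambda=C_\gamma\epsilon^2\log^2(1/\epsilon)$. Proposition 10 with $w=s$ gives a single $\bar F$ such that
$$\int_0^\infty s\big(\sqrt{\bar F}-\sqrt F\big)^2(s,su)\,ds\le\Lambda\int_0^\infty sF(s,su)\,ds\qquad\text{for all }u\in[0,1].$$

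On $G_j$, put $\bar f(x)=s(x)^{2-p}\bar F(y(x))$. By (11), we also have $f(x)=s(x)^{2-p}F(y(x))$ there. Along a ray in $G_j$, the value $u(x)$ is constant and $s(x)$ is proportional to $\|x\|$. So for every unit vector $\omega\in G_j$,
$$\int_0^\infty t^{p-1}\big(\sqrt{\bar f}-\sqrt f\big)^2(t\omega)\,dt\le\Lambda\int_0^\infty t^{p-1}f(t\omega)\,dt.$$
Do this for each $j$, put $\bar f=0$ elsewhere, and integrate over $\omega$:
$$\int\big(\sqrt{\bar f}-\sqrt f\big)^2\le\Lambda+\nu_{K_f}((-\infty,q_{-J}))+\nu_{K_f}((q_{J+1},\infty))\lesssim\Lambda+2^{-J}.$$
The last step holds because each tail has $\nu_K$-measure at most $2^{-J}$ and $K_f\in\mathcal K(K,J)$. Normalising $\bar f$ to be a density preserves the form (12), and at most doubles the $L_2$ distance from $\sqrt{\bar f}$ to $\sqrt f$. $\square$

**Theorem 14.** *There is a universal constant $C$ such that, for all $p\ge2$, all $n\ge2$ and any two norms $N_1,N_2$ on $\mathbb R^p$,*
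$$R_n\big(\mathcal F(N_1,N_2)\big)\le C\,n^{-2/3}\log^4n.$$

**Remark:** By Proposition 5 the exponent $2/3$ is sharp in every dimension $p\ge2$. By Theorem 4, no bound that tends to zero uniformly over $p$ and the norms can hold for three or more norms. We do not claim that the power of the logarithm is optimal, that the estimator below is computationally efficient, or that maximum likelihood attains the same bound.

*Proof.* Since $d_H^2\le2$, we may assume that $n$ exceeds a universal constant. Put
$$m=\lfloor n/2\rfloor,\qquad\delta_n=C_0\sqrt{(\log m)/m},\qquad J=\lceil\tfrac23\log_2n\rceil,\qquad\epsilon=n^{-1/3}\log n.$$
Then $\epsilon<1/2$ and $3\delta_n\le2^{-J/2-4}$.

For $K,K'\in\mathcal K$ we have $d(\nu_K,\nu_{K'})\le|K\triangle K'|^{1/2}$. Since $L_1(\mathbb R^p)$ is separable, there is a sequence $K_1,K_2,\dots$ in $\mathcal K$ whose laws $\nu_{K_i}$ are $d$-dense in $\{\nu_K:K\in\mathcal K\}$.

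Let $\hat\nu$ be the empirical law of $r(X_1),\dots,r(X_m)$. Let $\hat K$ be the first $K_i$ with $d(\hat\nu,\nu_{K_i})\le2\delta_n$, or $K_1$ if there is none. Let $\hat f$ be the $\rho$-estimator on $\mathcal M(\hat K,J,\epsilon)$ computed from $X_{m+1},\dots,X_{2m}$.

By Lemma 11, with probability at least $1-1/m$ we have $d(\hat\nu,\nu_{K_f})\le\delta_n$. On this event a qualifying $K_i$ exists and $d(\nu_{\hat K},\nu_{K_f})\le3\delta_n$, so $K_f\in\mathcal K(\hat K,J)$. Condition on the first $m$ observations and apply Lemma 12 and Proposition 13:
$$\mathbb E_f\,d_H^2(\hat f,f)\lesssim\frac1n+\epsilon^2\log^2n+2^{-J}+\frac{J\log^4n}{\epsilon n}\lesssim n^{-2/3}\log^4n.\qquad\square$$

## References

[Notes] Untitled working notes on elliptical log-concave densities. Unpublished manuscript.

Keith Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Mathematica*, 88(1):69–84, 1988.

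Yannick Baraud and Lucien Birgé. Rho-estimators revisited: general theory and applications. *The Annals of Statistics*, 46(6B):3767–3804, 2018.

Yannick Baraud, Lucien Birgé, and Mathieu Sart. A new method for estimation and model selection: $\rho$-estimation. *Inventiones Mathematicae*, 207:425–517, 2017.

Stéphane Boucheron, Olivier Bousquet, and Gábor Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

Spencer Compton and Jerry Li. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. *arXiv preprint arXiv:2606.11469*, 2026.

Richard M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10(3):227–236, 1974.

Arlene K. H. Kim and Richard J. Samworth. Global rates of convergence in log-concave density estimation. *The Annals of Statistics*, 44(6):2756–2779, 2016.

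Andrey N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114:953–956, 1957.

Gil Kur, Yuval Dagan, and Alexander Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. *arXiv preprint arXiv:1903.05315*, 2019.

László Lovász. Hit-and-run mixes fast. *Mathematical Programming*, 86(3):443–461, 1999.

László Lovász and Santosh Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358, 2007.

George J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29(3):341–346, 1962.

Fedor Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, pages 169–187. Springer, 2003.

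Min Xu and Richard J. Samworth. High-dimensional nonparametric density estimation via symmetry and shape constraints. *The Annals of Statistics*, 49(2):650–672, 2021.
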